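\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Examples of Inconsistent Nearest Neighbor Estimates in Contractive Functional Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lian (2012) obtained almost sure rates for nearest neighbor and Nadaraya-Watson regression with functional responses, under noise assumptions imposed conditionally on all predictors. We show that for nearest neighbors the conditioning cannot be removed, even for a contractive autoregression $X_{i+1}=r(X_i)+\epsilon_{i+1}$ with bounded i.i.d.\ innovations. Given any $k_n=o(n)$, we construct such a process in an infinite-dimensional Hilbert space for which, with probability tending to one, all $k_n$ nearest neighbors of the current state are followed by the same innovation. The estimation error then converges in mean square to a unit vector. For a linear $r$ with arbitrarily fast decaying singular values, strong consistency can fail on a dense $G_\delta$ subset of the support that contains the mean. For a nonlinear $r$ on $\mathbb{R}^3$ and $k_n\uparrow\infty$, it can fail at almost every point. In contrast, for a linear contraction of finite rank with bounded innovations, the stochastic error at each fixed point is $O(\sqrt{\log n/k})$ almost surely, uniformly in $k\ge\log n$.
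\end{abstract}

\section{Introduction}
A standard way to forecast a curve-valued time series is to find the $k$ past curves closest to the present one and average their successors. For independent Euclidean data, this $k$-nearest neighbor ($k$-NN) estimate is consistent in mean square once $k\to\infty$ and $k/n\to0$ \cite{stone}. For functional predictors and responses, Lian \cite{lian} analyzed the $k$-NN and Nadaraya-Watson estimates together, using an Orlicz norm version of the $m$-approximability of \cite{hk}. When the regression function is bounded and Lipschitz, and the noise has exponential tails and exponentially decaying dependence, his $k$-NN rate is $H+(\log n)^3/\sqrt k$, where $H$ is the distance to the $k$th neighbor. Forecasting is among the motivations of that paper, and functional autoregression is its example of an approximable sequence. Its main theorem, however, is conditional on the whole sequence of predictors. In forecasting, each response is the next predictor, so the theorem does not apply.

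One might expect this restriction to be technical, since the noise of an autoregression is a martingale difference sequence. Kernel estimates can indeed be treated by martingale methods without mixing \cite{dg}. For nearest neighbors there are positive results for Markov chains under mixing or Harris recurrence \cite{yak,san}, and the radius $H$ has recently been studied under strong mixing \cite{ghl}. The negative results known to us are of other kinds. Partitioning estimates can fail for general ergodic series \cite{gmy}. With independent data in a metric space, $k$-NN can fail when the regression function is discontinuous or unbounded \cite{cg,gpww}. We know of no earlier example in which $k$-NN, with $k\to\infty$ and $k/n\to0$, fails for a contractive autoregression with i.i.d.\ innovations.

We give three such examples, each built for a prescribed sequence $k_n=o(n)$. In the first, the error converges to a nonzero vector, however the $k_n$ neighbors are weighted. The second is a linear functional autoregression of order one, and the estimate fails infinitely often on a residual subset of the support. The third, for $k_n\uparrow\infty$, lives in $\mathbb{R}^3$ and is driven by coin tosses. We then prove that a linear autoregression of finite rank with bounded innovations always has the rate $H+\sqrt{\log n/k}$ for $k\ge\log n$, with no density or mixing assumption. The second and third examples show that neither finite rank nor linearity can be dropped from this statement.

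The starting point is the bisection strategy against thresholds, which is well known in online learning \cite{lit,rst}. Ben-Eliezer and Yogev \cite{by} used it against random sampling, and showed that limiting the numerical precision defeats it. That strategy is nonstationary and never forgets its first move. The work here lies in making Hilbert distances carry it out along a single stationary process that forgets exponentially fast. Below, $C$ is a finite constant whose value may change from line to line.

\section{Nearest neighbor estimates in autoregression}
\subsection{On the model and a stationary form of bisection}
Let $\mathcal H$ be a separable real Hilbert space. We consider
\begin{equation}\label{eq:model}
X_{i+1}=r(X_i)+\epsilon_{i+1},\quad i\in\mathbb Z,\qquad \|r(x)-r(x')\|\le\rho\|x-x'\|,\quad 0<\rho<1.
\end{equation}
The innovations $\epsilon_i$ are i.i.d.\ with mean zero, and $E\exp(\|\epsilon_0\|/M)\le2$ for some $M>0$; that is, their $\psi_1$-Orlicz norm is finite. Backward iteration gives a unique stationary solution. It is a function of $(\epsilon_i,\epsilon_{i-1},\ldots)$ and hence ergodic. Let $\mu$ be the law of $X_0$ and $S$ its support. If the innovations are bounded, replacing $\epsilon_0,\epsilon_{-1},\ldots$ by independent copies changes $X_m$ by at most $C\rho^m$. The process is then $\psi$-$m$-approximable in the sense of \cite{lian}, with exponential decay, for every Orlicz function $\psi$.

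The data are $(X_i,Y_i)$, $1\le i\le n$, with $Y_i=X_{i+1}$. Let $I_{nk}(x)$ be the set of indices of the $k$ predictors nearest to $x$, with ties broken by index, and let $H_{nk}(x)$ be the largest of their distances to $x$. The estimate $\hat r_{nk}(x)=k^{-1}\sum_{i\in I_{nk}(x)}Y_i$ satisfies
\begin{equation}\label{eq:bv}
\Big\|\hat r_{nk}(x)-r(x)-\frac1k\sum_{i\in I_{nk}(x)}\epsilon_{i+1}\Big\|\le\rho H_{nk}(x).
\end{equation}
Throughout, $k_n$ is a deterministic sequence with $1\le k_n\le n$ and $k_n/n\to0$. By the ergodic theorem, $H_{nk_n}(x)\to0$ almost surely for each $x\in S$, so only the average of the innovations matters.

If $B$ is a fixed Borel set with $\mu(B)>0$, the successive visits of $X_1,X_2,\ldots$ to $B$ occur at finite stopping times. The innovations that follow them are therefore i.i.d.\ with the law of $\epsilon_0$. A ball of random radius $H_{nk}(x)$ need not have this property. The next lemma shows that a fixed bilinear function of the recent past can sort the times by what happens after them.

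For sequences $m_t\in\{-1,1\}$ and $\sigma_t\in\{-1,0,1\}$, and an integer $N$, put
\begin{equation}\label{eq:F}
F_i=\sum_{i-N<t<u\le i}2^{t-u}(m_t-m_{t-1})\sigma_u .
\end{equation}

\begin{lem}\label{lem:sort}
Let $n\ge1$ and $0<\delta<1$. Let $(m_t)$ be stationary and ergodic, with $0<P(m_0=-1)\le\delta/(6n)$. For $N$ large enough, there is an event of probability at least $1-\delta$ on which the following holds for every sequence $(\sigma_t)$. If $1\le i<j\le n$ and $\sigma_{i+1},\ldots,\sigma_j$ are not all zero, then $F_j-F_i$ has the sign of the first nonzero one. In particular,
\[
F_i<F_j\quad\mbox{whenever } 1\le i,j\le n,\ \sigma_{i+1}=1,\ \sigma_{j+1}=-1.
\]
\end{lem}
\textit{Proof.} Consider the event that $m_t=1$ for all $t\in[1-N,n-N]\cup[0,n]$, while $m_t=-1$ for some $t\in(n-N,0)$. The first requirement fails with probability at most $(2n+1)\delta/(6n)\le\delta/2$. By ergodicity, the second fails with probability at most $\delta/2$ for large $N$.

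On this event, the indices $t$ in (\ref{eq:F}) with $m_t\ne m_{t-1}$ are the same for all $1\le i\le n$, and they lie in $(n-N,0]$. Hence, for $i<j$,
\[
F_j-F_i=\Big(\sum_{n-N<t\le0}2^t(m_t-m_{t-1})\Big)\Big(\sum_{u=i+1}^j2^{-u}\sigma_u\Big).
\]
A finite signed sum of distinct powers of two has the sign of its term of largest modulus. Since $m_0=1$, the first factor is positive. The second has the sign of the first nonzero $\sigma_u$. The last assertion follows by treating $i<j$ and $j<i$ separately. $\Box$

\subsection{Three examples of inconsistency}
Our main example is the following.

\begin{thm}\label{thm:main}
Let $\dim\mathcal H=\infty$, $0<\rho<1$ and $k_n/n\to0$. There are a unit vector $e$ and a model (\ref{eq:model}), with bounded $r$ and symmetric innovations of norm one, having the following property. Let $Z$ be either the current state $X_{n+1}$, or a point with law $\mu$ independent of the process. Then $H_{nk_n}(Z)\to0$ in probability, and
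\[
P\big(\epsilon_{i+1}=e\mbox{ for every }1\le i\le n\mbox{ with }\|X_i-Z\|\le H_{nk_n}(Z)\big)\to1 .
\]
\end{thm}

\begin{cor}\label{cor:main}
In this model let $\hat r(Z)=\sum_{i\le n}W_{ni}Y_i$. Suppose the probability weights $W_{ni}$ are measurable functions of the data and $Z$ that vanish when $\|X_i-Z\|>H_{nk_n}(Z)$. Then
\[
E\|\hat r(Z)-r(Z)-e\|^2\to0 .
\]
The forecast risk $E\|X_{n+2}-\hat r(X_{n+1})\|^2$ tends to $2$, whereas the optimal risk is $1$.
\end{cor}
\textit{Proof.} On the event in Theorem \ref{thm:main}, $\|\hat r(Z)-r(Z)-e\|\le\rho H_{nk_n}(Z)$. All variables are uniformly bounded, which gives the first claim. The second follows because $\epsilon_{n+2}$ is centered, has norm one and is independent of the data. $\Box$

\begin{rmk}
The corollary covers the simple $k$-NN estimate and its kernel-weighted version with a kernel supported in $[0,1]$. It also covers every rule that selects $k\le k_n$ from the data, such as cross-validation, even if the rule knows $r$.
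\end{rmk}

\begin{rmk}
In this example $r$ is bounded and Lipschitz, the noise variables $Y_i-r(X_i)$ are bounded and i.i.d., and the predictors are approximable with exponential decay. If $k_n/\log n\to\infty$, the standing assumptions of \cite{lian} therefore all hold when read unconditionally. This does not contradict the theorem proved there. It shows that without the conditioning, the theorem has no counterpart for $k$-NN at any rate.
\end{rmk}

The map $r$ above is nonlinear. At a fixed point, which is the setting of \cite{lian}, the estimate can also fail for a linear model.

\begin{thm}\label{thm:lin}
Let $\dim\mathcal H=\infty$, $k_n/n\to0$ and $1>\lambda_1\ge\lambda_2\ge\cdots>0$. There is a model (\ref{eq:model}) with bounded innovations in which $r=A$ is a compact linear operator, such that:
\begin{enumerate}
\item[(i)] For every $j\ge1$, both $\|A^j\|$ and the $j$th singular value of $A$ are at most $\lambda_j$.
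\item[(ii)] There is a dense $G_\delta$ subset $S^*$ of $S$, containing the mean $EX_0=0$, such that almost surely, for every $x\in S^*$,
\[
\min_{1\le k\le k_n}\|\hat r_{nk}(x)-Ax\|\ge1\quad\mbox{for infinitely many }n.
\]
\end{enumerate}
\end{thm}

By (i), the $m$-approximation error is at most $C\lambda_m$, so no prescribed speed of decay rules out the failure. Once nonlinear maps are allowed, infinite dimension is not needed either.

\begin{thm}\label{thm:r3}
Let $\mathcal H=\mathbb R^3$, and let $\epsilon_i=\pm e$ with equal probabilities, where $\|e\|=1$. Let $0<\rho<1$, and let $k_n$ be nondecreasing with $k_n\to\infty$ and $k_n/n\to0$. There is a bounded $\rho$-Lipschitz $r$ such that, for $\mu$-almost every $x$,
\[
\hat r_{nk_n}(x)-r(x)\to e/3\quad\mbox{almost surely}
\]
along a deterministic subsequence that depends on $x$. Moreover,
\[
\limsup_{n\to\infty}E\int\|\hat r_{nk_n}-r\|^2d\mu\ge1/18 .
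\]
\end{thm}

\subsection{On the cases in which the rate survives}
The next result limits where such examples can be found. Part (a) is the counterpart of Theorems \ref{thm:lin} and \ref{thm:r3}. Parts (b) and (c) are simple union bounds in the spirit of \cite{by}.

\begin{thm}\label{thm:pos}
Fix $x\in\mathcal H$ in model (\ref{eq:model}), and assume one of the following.
\begin{enumerate}
\item[(a)] The map $r$ is linear of finite rank, and the innovations are bounded.
\item[(b)] For some unit vector $v$, the conditional law of $\langle\epsilon_0,v\rangle$ given $\epsilon_0-\langle\epsilon_0,v\rangle v$ has a density bounded by a constant. This includes all nonzero Gaussian innovations.
\item[(c)] The estimate is modified by ranking the predictors according to $\lfloor n\|X_i-x\|\rfloor$, with ties broken by index.
\end{enumerate}
Then almost surely, for all large $n$ and all $\log n\le k\le n$,
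\[
\|\hat r_{nk}(x)-r(x)\|\le\rho H_{nk}(x)+C\sqrt{\log n/k}.
\]
\end{thm}

\begin{rmk}
The examples rely on extremely small differences between distances. By (c), rounding the distances restores strong consistency at every $x\in S$ whenever $k_n/\log n\to\infty$. The examples thus concern what can be proved about exact nearest neighbors, and we do not claim that the failure is typical in practice. We do not know whether a linear model can fail on a set of positive $\mu$-measure when $k_n/\log n\to\infty$.
\end{rmk}

For monotone $k_n\to\infty$, the examples cannot be strengthened to almost sure convergence to a wrong limit along the full sequence, at any point of the support that is not an atom.

\begin{prop}
In model (\ref{eq:model}), let $x\in S$ with $\mu(\{x\})=0$. Let $k_n$ be nondecreasing with $k_n\to\infty$ and $k_n/n\to0$. Then $\liminf_n\|\hat r_{nk_n}(x)-r(x)\|=0$ almost surely.
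\end{prop}
\textit{Proof.} Let $T_j$ be the first $n$ at which the closed ball $B(x,1/j)$ contains at least $k_n$ of $X_1,\ldots,X_n$. It is finite by the ergodic theorem, and $T_j\to\infty$ since no $X_i$ equals $x$. As $k_n$ is nondecreasing, the ball contains exactly $k_{T_j}$ predictors at time $T_j$. The estimate at that time therefore uses the innovations following the first $k_{T_j}$ visits to the ball. These form an initial segment of an i.i.d.\ sequence whose law does not depend on $j$. By the strong law and (\ref{eq:bv}), the error at time $T_j$ tends to zero in probability, and hence almost surely along a subsequence. $\Box$

\section{Proofs}
Theorems \ref{thm:main} and \ref{thm:r3} use the same coding. The innovations take values in a bounded countable alphabet $\mathcal A\subset\mathcal H$ whose letters are at distance at least one from each other. The letter $e$ satisfies $0<P(\epsilon_0=e)<1$. Let $\Omega$ be the set of sequences $\omega=(\omega_1,\omega_2,\ldots)$ of letters, and write $\omega^i=(\epsilon_{i-1},\epsilon_{i-2},\ldots)$. Let $\iota(\omega,\omega')$ be the first position at which $\omega$ and $\omega'$ differ, with $\iota(\omega,\omega)=\infty$.

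For a map $\Psi:\Omega\to\mathcal H$, let $a_j$ and $b_j$ be the infimum and supremum of $\|\Psi(\omega)-\Psi(\omega')\|$ over pairs with $\iota(\omega,\omega')=j$. We call $\Psi$ \emph{hierarchical} if
\begin{equation}\label{eq:hier}
\sup\|\Psi\|\le\rho/4,\qquad a_j>0,\qquad b_{j+1}\le\rho a_j\quad(j\ge1).
\end{equation}
By Lemma \ref{lem:real} below, $X_i=\epsilon_i+\Psi(\omega^i)$ then solves (\ref{eq:model}) for a bounded $r$, and it has the following property.
\begin{enumerate}
\item[(A)] Let $z=z_0+\Psi(z_1,z_2,\ldots)$ with $z_a\in\mathcal A$. If $(z_0,z_1,\ldots)$ shares a longer initial segment with $(\epsilon_i,\epsilon_{i-1},\ldots)$ than with $(\epsilon_{i'},\epsilon_{i'-1},\ldots)$, then $\|X_i-z\|<\|X_{i'}-z\|$.
\end{enumerate}
Next, let $w$ be a nonconstant finite word, meaning that its letters are not all equal. Given a horizon $n$ and $0<\delta<1$, Lemma \ref{lem:word} provides a function $f_w:\Omega\to\mathbb R$ of finitely many coordinates such that the following holds with probability at least $1-\delta$.
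\begin{enumerate}
\item[(B)] If $1\le i,i'\le n$, both $\omega^i$ and $\omega^{i'}$ begin with $w$, and $\epsilon_{i+1}=e\ne\epsilon_{i'+1}$, then $f_w(\omega^i)<f_w(\omega^{i'})$.
\end{enumerate}

\textit{Proof of Theorem \ref{thm:main}.} The past of the query will consist of common letters up to a letter so rare that no predictor matches it. The best matches are then almost equidistant from the query, and we perturb the inner product so that (B) decides their order.

\textit{Step 1: The innovation law.}
The alphabet consists of an orthonormal sequence and its negative. We divide it into symmetric classes $\mathcal A_g$, $g\ge1$, where $\mathcal A_g$ has $2n_g^3$ equally likely letters and total probability $1/(g(g+1))$. A letter thus has class at least $g$ with probability $1/g$.

Start with $n_1=1$ and $\mathcal A_1=\{\pm e\}$. Given the classes below $g$, choose $n_g>\max(n_{g-1},g^2)$ so that, for each $n\ge n_g$, the following has probability at least $1-1/g$.
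\begin{enumerate}
\item[(C)] Every word of length at most $g^2+1$ in the letters of class below $g$ is an initial segment of $(\epsilon_{i+1},\epsilon_i,\ldots)$ for at least $k_n$ indices $1\le i\le n$.
\end{enumerate}
This is possible by the ergodic theorem, because there are finitely many such words and $k_n/n\to0$. The probability of (C) does not depend on the sizes of the later classes, so the recursion is well defined.

\textit{Step 2: The sorting functions.}
For $j\ge3$, put $T_j=n_{j^2+1}$. Consider the finitely many nonconstant words $w$ of length $j-1$ in the letters of class below $j^2$. Choose functions $f_w$ so that (B) holds with horizon $T_j$ for all these words at once, with probability at least $1-2^{-j}$. Set $f_j(\omega)=f_w(\omega)$ if $\omega$ begins with such a word $w$, and $f_j(\omega)=0$ otherwise.

The function $f_j$ depends on the first $N_j$ coordinates, for some $N_j\ge j$. Choose a finite union $K_j$ of cylinders of length $N_j$ with $P(\omega^1\notin K_j)\le2^{-j}/(T_j+1)$, and define
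\[
G_j(\omega,\omega')=(f_j(\omega)+f_j(\omega'))\,I\{\iota(\omega,\omega')=j,\ \omega\in K_j,\ \omega'\in K_j\}.
\]
Put $G_1=G_2=0$. Each $G_j$ is symmetric and vanishes on the diagonal. It is a finite linear combination of products of a cylinder indicator in $\omega$ and a cylinder indicator in $\omega'$.

\textit{Step 3: The geometry.}
Take the space $\ell^2$ with an orthonormal basis $(v_w)$ indexed by the nonempty finite words. Write $y\cdot y'$ and $|y|$ for its inner product and norm. With $\tau=\rho/8$, let
\[
\Psi(\omega)=\sum_{j\ge1}\tau^jv_{\omega_1\ldots\omega_j}.
\]
The indicator that $\omega$ begins with a word $w$ of length $N$ equals $\tau^{-N}\Psi(\omega)\cdot v_w$. Hence $G_j(\omega,\omega')=\Gamma_j(\Psi(\omega),\Psi(\omega'))$ for a bounded symmetric bilinear form $\Gamma_j$. Choose $\eta_j>0$ with $\sum_j\eta_j\|\Gamma_j\|\le1$, and give the space the new inner product
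\[
\langle y,y'\rangle=y\cdot y'-\tfrac12\sum_j\eta_j\Gamma_j(y,y').
\]
Its norm satisfies $|y|^2/2\le\|y\|^2\le3|y|^2/2$. If $\iota(\omega,\omega')=j$, then $|\Psi(\omega)-\Psi(\omega')|^2=2\tau^{2j}/(1-\tau^2)$ and $G_{j'}(\omega,\omega')=0$ for $j'\ne j$. Since every $G_{j'}$ vanishes on the diagonal,
\begin{equation}\label{eq:dist}
\|\Psi(\omega)-\Psi(\omega')\|^2=\frac{2\tau^{2j}}{1-\tau^2}+\eta_jG_j(\omega,\omega').
\end{equation}
The comparison of norms gives $\tau^j\le a_j\le b_j\le2\tau^j$ and $\|\Psi\|\le2\tau$, so (\ref{eq:hier}) holds. We identify $\mathcal H$ isometrically with the orthogonal sum of this space and the closed span of $\mathcal A$. This defines the model.

\textit{Step 4: The neighbors.}
Let $n_g\le n<n_{g+1}$ with $g\ge9$, and note that $g\to\infty$ as $n\to\infty$. Write $Z=z_0+\Psi(\zeta)$ with $\zeta=(z_1,z_2,\ldots)$. For both kinds of query the letters $z_a$ are i.i.d.; for $Z=X_{n+1}$ they are $z_a=\epsilon_{n+1-a}$. Let $J$ be the first index at which $z_J$ has class at least $g$. Besides (C), each of the following events has probability tending to one.
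\begin{enumerate}
\item[(i)] $\sqrt g\le J\le g^2$, the word $w=(z_1,\ldots,z_{J-1})$ is nonconstant, and $z_J$ has class above $g$.
\item[(ii)] No letter of class above $g$ occurs twice in the list $\epsilon_{1-g^2},\ldots,\epsilon_{n+1}$. For an independent query we append $z_0,\ldots,z_{g^2}$ to the list.
\item[(iii)] For every $j\ge\sqrt g$, the sorting event of Step 2 holds, and $\omega^1,\ldots,\omega^n,\zeta\in K_j$.
\end{enumerate}
For (i), we have $P(J\ge j)=(1-1/g)^j$, and $z_J$ has class exactly $g$ with probability $1/(g+1)$. Also $P(z_1=\cdots=z_j)\to0$ as $j\to\infty$. For (ii), the list has at most $3n$ independent entries, and each letter in question has probability at most $n_{g+1}^{-3}\le n^{-3}$. So (ii) fails with probability at most $9/n$. For (iii), $T_j\ge n_{g+1}>n$, so the failure probability is at most $\sum_{j\ge\sqrt g}2^{1-j}$.

Suppose all four events occur. Let $V$ be the set of $1\le i\le n$ with $(\epsilon_i,\ldots,\epsilon_{i-J+1})=(z_0,\ldots,z_{J-1})$. By (A), these predictors are strictly closer to $Z$ than all others. By (i) and (ii), $\epsilon_{i-J}\ne z_J$, so $\iota(\omega^i,\zeta)=J$ for every $i\in V$. The letters of $w$ have class below $g\le J^2$. Thus (iii) and (\ref{eq:dist}) give
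\[
\|X_i-Z\|^2=\frac{2\tau^{2J}}{1-\tau^2}+\eta_Jf_w(\zeta)+\eta_Jf_w(\omega^i),\qquad i\in V.
\]
By (B), the indices $i\in V$ with $\epsilon_{i+1}=e$ come strictly first. By (C), applied to the word $(e,z_0,\ldots,z_{J-1})$, there are at least $k_n$ of them. Finally, $H_{nk_n}(Z)\le b_J\le2\tau^{\sqrt g}$. $\Box$

\begin{lem}\label{lem:real}
If $\Psi$ is hierarchical, then $X_i=\epsilon_i+\Psi(\omega^i)$ is the stationary solution of (\ref{eq:model}) for some bounded $\rho$-Lipschitz $r$, and (A) holds.
\end{lem}
\textit{Proof.} Since $b_j\to0$, the map $\Psi$ is continuous. Consider two points $c+\Psi(\omega)$ and $c'+\Psi(\omega')$ with $c,c'\in\mathcal A$. If $c\ne c'$, their distance exceeds $1/2$. If $c=c'$ and $\iota(\omega,\omega')=j$, it lies in $[a_j,b_j]$. As $b_1<1/2$ and $b_{j+1}<a_j$, this proves (A). It also shows that
\[
r(c+\Psi(\omega))=\Psi(c,\omega_1,\omega_2,\ldots)
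\]
is well defined. The images of the two points are at distance at most $\rho/2$ in the first case, and at most $b_{j+1}\le\rho a_j$ in the second. Hence $r$ is $\rho$-Lipschitz on its domain.

Kirszbraun's theorem \cite[Chapter 1]{bl} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend $r$ in this way, and compose it with the nearest point projection onto the closed ball $B(0,\rho/4)$. The result is bounded and $\rho$-Lipschitz, and $r(X_i)=\Psi(\omega^{i+1})=X_{i+1}-\epsilon_{i+1}$. $\Box$

\begin{lem}\label{lem:word}
For every nonconstant word $w$, every $n$ and every $0<\delta<1$, some function $f_w$ of finitely many coordinates satisfies (B) with probability at least $1-\delta$.
\end{lem}
\textit{Proof.} Call $i\in\mathbb Z$ a visit if $\omega^i$ begins with $w$. Since $w$ is nonconstant, no two consecutive integers are visits. If $u-2$ is a visit, let $\sigma_u=1$ when $\epsilon_{u-1}=e$ and $\sigma_u=-1$ otherwise. For all other $u$, let $\sigma_u=0$. Let $m_t=-1$ if $\epsilon_{t-1}=\cdots=\epsilon_{t-L}=e$, and $m_t=1$ otherwise. Lemma \ref{lem:sort} applies once $L$ is large, and $F_i=f_w(\omega^i)$ for a function $f_w$ of finitely many coordinates.

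If $i<j$ are visits in $[1,n]$, then $\sigma_{i+1}=0$, $\sigma_{i+2}\ne0$ and $i+2\le j$. On the event of Lemma \ref{lem:sort}, $F_j-F_i$ is therefore positive if $\epsilon_{i+1}=e$, and negative otherwise. This gives (B) for either order of the two times. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:lin}.} By decreasing the $\lambda_j$, we may assume $\lambda_j\to0$. We build $\mathcal H$ as an orthogonal sum of finite-dimensional blocks $\mathcal H_g$, $g\ge0$, with $A=\bigoplus_gA_g$. Write $x^{[g]}$ for the component of $x$ in $\mathcal H_g$, and $x^{\le g}$ for its components in blocks $0,\ldots,g$. The set $S_g$ of values that $X_0^{\le g}$ takes with positive probability will be finite and have full probability. Let $\Delta_g$ be the smallest gap between distinct numbers of the form $\|y-y'\|^2$ with $y,y'\in S_g$.

\textit{Step 1: The blocks.}
Let $\mathcal H_0=\mathbb Re$ with $\|e\|=1$, $A_0=0$ and $\epsilon_i^{[0]}=s_ie$, where the $s_i$ are i.i.d.\ uniform on $\{-1,0,1\}$. Put $\sigma_i=1$ if $s_i=1$, and $\sigma_i=-1$ otherwise.

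Suppose blocks $0,\ldots,g-1$ are given. By the ergodic theorem we can choose $n_g\ge g$ so that the following has probability at least $1-2^{-g}$.
\begin{enumerate}
\item[(D)] For every $y\in S_{g-1}$, at least $k_{n_g}$ indices $1\le i\le n_g$ satisfy $X_i^{\le g-1}=y$ and $s_{i+1}=1$.
\end{enumerate}
Take a new i.i.d.\ sequence $(m_t)$ and an integer $N$ as in Lemma \ref{lem:sort}, with $n=n_g$ and $\delta=2^{-g}$. Put $\theta=2^{-g-1}/(n_g+N)$. Take a further i.i.d.\ sequence $(\kappa_t)$ with values $1$, $0$, $-(1-2\theta)/\theta$ and respective probabilities $1-2\theta$, $\theta$, $\theta$, so that $E\kappa_t=0$. The two new sequences are independent of each other and of all earlier ones.

Let $\mathcal H_g=\mathbb R^{N+1}\times\mathbb R^{N+1}$, with coordinates numbered $0,\ldots,N$ in each factor. Put $d_g=\sum_{g'\le g}\dim\mathcal H_{g'}$ and $\tau=\lambda_{d_g}/2$. Let $A_g$ act on each factor by
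\[
(y_0,\ldots,y_N)\mapsto\tau(0,y_0,\ldots,y_{N-1}).
\]
The innovation $\epsilon_i^{[g]}$ has $c\kappa_im_i$ and $c\kappa_i\sigma_i$ as its two coordinates numbered $0$, and zeros elsewhere. It has mean zero, and the stationary solution in this block is
\[
X_i^{[g]}=c\big((\tau^a\kappa_{i-a}m_{i-a})_{a=0}^N,\ (\tau^a\kappa_{i-a}\sigma_{i-a})_{a=0}^N\big).
\]

By (\ref{eq:F}), $F_i=\Gamma((\tau^am_{i-a})_a,(\tau^a\sigma_{i-a})_a)$ for a fixed bilinear form $\Gamma$. Give $\mathcal H_g$ the Hilbert norm
\[
\|(y,z)\|^2=|y|^2+|z|^2+\eta\Gamma(y,z),
\]
where $\eta>0$ is so small that this lies between half and twice $|y|^2+|z|^2$. Then $\|A_g\|\le2\tau=\lambda_{d_g}$. With probability at least $1-2^{-g}$ we have $\kappa_t=1$ for all $1-N\le t\le n_g$, in which case
\begin{equation}\label{eq:norm}
\|X_i^{[g]}\|^2=c^2\Big(2\sum_{a=0}^N\tau^{2a}+\eta F_i\Big),\qquad1\le i\le n_g.
\end{equation}
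Finally, choose $c>0$ so small that $\|X_i^{[g]}\|^2$ and $\|\epsilon_i^{[g]}\|^2$ never exceed $2^{-g-3}\min(1,\Delta_0,\ldots,\Delta_{g-1})$. The full innovations are then bounded, centered and i.i.d.

\textit{Step 2: The operator.}
In block $g$, $A_g^j=0$ for $j>N$, and $\|A_g^j\|\le\lambda_{d_g}\le\lambda_j$ for $1\le j\le N$. Hence $\|A^j\|\le\lambda_j$. If $d_{g-1}<j\le d_g$, then $A$ is within $\lambda_{d_g}\le\lambda_j$ of $A_0\oplus\cdots\oplus A_{g-1}\oplus0$, whose rank is less than $j$. This proves compactness and (i).

\textit{Step 3: The neighbors.}
If $x\in S$, then $x^{\le g}\in S_g$ for every $g$. By the choice of the constants $c$, the blocks beyond $g$ contribute at most $\Delta_g/2$ to $\|X_i-x\|^2$. Therefore
\begin{equation}\label{eq:lex}
\|X_i^{\le g}-x^{\le g}\|<\|X_j^{\le g}-x^{\le g}\|\quad\Longrightarrow\quad\|X_i-x\|<\|X_j-x\|.
\end{equation}
By the Borel-Cantelli lemma, almost surely (D), (\ref{eq:norm}) and the event of Lemma \ref{lem:sort} hold for all large $g$. Take such a $g$, and any $x\in S$ with $x^{[g]}=0$.

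By (\ref{eq:lex}) for $g-1$, the indices $i\le n_g$ with $X_i^{\le g-1}=x^{\le g-1}$ precede all others in order of distance. Among them, those with $s_{i+1}=1$ come first, by (\ref{eq:norm}), Lemma \ref{lem:sort} and (\ref{eq:lex}) for $g$. By (D), there are at least $k_{n_g}$ of these. The range of $A$ is orthogonal to $e$, so
\[
\langle\hat r_{n_gk}(x)-Ax,e\rangle=1\quad\mbox{for all }k\le k_{n_g}.
\]
The inequality in (ii) thus holds on $S^*=\{x\in S:x^{[g]}=0\mbox{ for infinitely many }g\}$.

Since $x^{[g]}$ takes finitely many values on $S$, each set $\{x\in S:x^{[g]}=0\}$ is relatively open, and $S^*$ is a $G_\delta$. Let $y\in S_g$. The variables $\kappa_t$ vanish independently with positive probability, so $(y,0,\ldots,0)\in S_{g'}$ for all $g'>g$. The tails of $X_0$ are uniformly small, so $(y,0,0,\ldots)$ belongs to $S$, and hence to $S^*$. These points are dense in $S$, and $g=0$, $y=0$ gives $0\in S^*$. $\Box$

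\medskip
\textit{Proof of Theorem \ref{thm:r3}.} Here $\mathcal A=\{\pm e\}$. In place of orthogonal directions, we use the fact that a point on the axis of a circle is equidistant from all points of the circle.

\textit{Step 1: Extending finite configurations.}
Call a map from the words of length $N$ to $\mathbb R^3$ admissible if it is injective, its values have norm less than $\rho/4$, and $b_{j+1}<\rho a_j$ for $j<N$. An example with $N=1$ is $\pm e\mapsto\pm\rho e/8$.

Take an admissible map, a line or circle through each of its points, and a length $N'>N$. Place the continuation $(u,s_{N+1}e,\ldots,s_{N'}e)$ of a word $u$ on the curve through the image of $u$, at signed arc length
\[
\kappa\sum_{j=N+1}^{N'}s_j\tau^j,\qquad\tau=\rho/8,
\]
from that image. For small $\kappa>0$ we get $\kappa\tau^j\le a_j\le b_j\le3\kappa\tau^j$ for $N<j\le N'$. The earlier $a_j$ and $b_j$ change by $O(\kappa)$. So the new map is admissible for small $\kappa$, and it is arbitrarily close to the old one when both are viewed as functions on $\Omega$.

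\textit{Step 2: The map $\Psi$.}
Let $n(j)$ be the first $n$ with $k_n/n\le\frac32\,2^{-j-1}$, and put $\nu(j)=n(j)2^{-j-1}$. Then $n(j)\to\infty$. By the minimality of $n(j)$ and the monotonicity of $k_n$, we have $k_{n(j)}/\nu(j)\to3/2$. In particular $\nu(j)\to\infty$.

At stage $g=1,2,\ldots$, choose $j_g$ larger than the current word length, with $\nu(j_g)\ge g^4$, and extend the current map along lines to length $j_g$. For each nonconstant word $w$ of length $j_g-1$, take $f_w$ from Lemma \ref{lem:word} with horizon $n(j_g)$ and $\delta=2^{-g}$. For the two constant words put $f_w=0$. Let $N'>j_g$ be such that all these functions depend only on the first $N'$ coordinates.

Let $p_w$ and $q_w$ be the images of $(w,e)$ and $(w,-e)$. Choose a circle with center $p_w$ passing through $q_w$. Extend the map to length $N'$, using this circle for $(w,-e)$ and its axis for $(w,e)$. Then move each continuation $u$ of $(w,-e)$ radially, in the plane of the circle, to distance $\|q_w-p_w\|+\eta f_w(u)$ from $p_w$. For small $\eta>0$ these radii are positive, and the resulting map $\Psi_g$ is admissible.

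If $\omega$ begins with $(w,-e)$ and $\zeta$ begins with $(w,e)$, then
\[
\|\Psi_g(\omega)-\Psi_g(\zeta)\|^2=(\|q_w-p_w\|+\eta f_w(\omega))^2+\|\Psi_g(\zeta)-p_w\|^2 .
\]
Hence, if $\omega'$ also begins with $(w,-e)$,
\begin{equation}\label{eq:circle}
f_w(\omega)<f_w(\omega')\quad\Longrightarrow\quad\|\Psi_g(\omega)-\Psi_g(\zeta)\|<\|\Psi_g(\omega')-\Psi_g(\zeta)\|.
\end{equation}
Admissibility and (\ref{eq:circle}) amount to finitely many strict inequalities. They therefore persist for every map on $\Omega$ within some uniform distance $\theta_g>0$ of $\Psi_g$. We can arrange that $\sup\|\Psi_g-\Psi_{g-1}\|\le2^{-g}\min(1,\theta_1,\ldots,\theta_{g-1})$ for $g\ge2$. The uniform limit $\Psi$ is then hierarchical, and it satisfies (\ref{eq:circle}) for every stage. Lemma \ref{lem:real} gives the model.

\textit{Step 3: The neighbors.}
Let $x=x_0+\Psi(x_1,x_2,\ldots)$. Call stage $g$ active for $x$ if $x_{j_g}=e$ and $w=(x_1,\ldots,x_{j_g-1})$ is nonconstant. Under $\mu$ the letters $x_a$ are independent fair signs, so almost every $x$ has infinitely many active stages.

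At an active stage, write $j=j_g$, $n=n(j)$ and $\nu=\nu(j)$. Let $U_+$, $U_-$ and $V_+$ be the sets of $1\le i\le n$ for which $(\epsilon_{i+1},\epsilon_i,\ldots,\epsilon_{i-j})$ equals, respectively,
\[
(e,x_0,w,e),\qquad(-e,x_0,w,e),\qquad(e,x_0,w,-e).
\]
Each cardinality has mean $\nu/2$. Given one occurrence of a word, an overlapping occurrence at lag $d$ has probability at most $2^{-d}$, and nonoverlapping occurrences are independent. So each variance is at most $3\nu/2$. By Chebyshev's inequality, outside an event of probability at most $5g^{-2}+2^{-g}$, the three cardinalities are within $\nu/g$ of $\nu/2$ and (B) holds for $w$.

In that case (A), (B) and (\ref{eq:circle}) show that the indices in $U_+\cup U_-\cup V_+$ precede all others. Since $k_n/\nu\to3/2$, the set $I_{nk_n}(x)$ differs from this union in $o(\nu)$ indices. Hence
\[
\frac1{k_n}\sum_{i\in I_{nk_n}(x)}\epsilon_{i+1}=\frac{|U_+|-|U_-|+|V_+|+o(\nu)}{k_n}\,e=\Big(\frac13+o(1)\Big)e.
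\]
The predictors in the union lie within $b_j\to0$ of $x$, and $r$ is bounded. So $\hat r_{nk_n}(x)-r(x)=e/3+o(1)$, with a bound on $o(1)$ that does not depend on $x$. The Borel-Cantelli lemma gives the first claim. The second follows because the set of $x$ for which stage $g$ is active has $\mu$-measure tending to $1/2$. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:pos}.} We use Bernstein's inequality in Hilbert space \cite[Theorem 3.3]{pin}. Since the $\epsilon_i$ are i.i.d.\ and centered with $E\|\epsilon_0\|^p\le p!M^p$ for all integers $p\ge2$, it gives
\begin{equation}\label{eq:bern}
P(\|\epsilon_1+\cdots+\epsilon_\nu\|\ge t)\le2\exp\{-t^2/(4\nu M^2+2Mt)\}.
\end{equation}
Write $D_i=\|X_i-x\|$. Since $E\|X_0\|<\infty$, almost surely $\max_{i\le n}D_i\le n$ for large $n$.

\textit{Step 1: Deterministic sets, and part (c).}
Let $\mathcal B_n$ be a deterministic family of at most $n^C$ Borel sets. Apply (\ref{eq:bern}) to the innovations following the visits to each set, and use a union bound and the Borel-Cantelli lemma. Almost surely, for large $n$,
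\begin{equation}\label{eq:sets}
\Big\|\sum_{1\le i\le t:\,X_i\in B}\epsilon_{i+1}\Big\|\le C(\sqrt{\nu\log n}+\log n)\quad\mbox{for all }B\in\mathcal B_n,\ t\le n,
\end{equation}
where $\nu$ is the number of terms in the sum.

Under (c), the selected set has the form
\[
\{i\le n:\lfloor nD_i\rfloor<l\}\cup\{i\le t:\lfloor nD_i\rfloor=l\},\qquad l\le n^2,\ t\le n.
\]
Both parts are covered by (\ref{eq:sets}), and all selected distances are at most $H_{nk}(x)+1/n$. This proves (c).

\textit{Step 2: A criterion, and part (b).}
Suppose there are $1\le m_n\le C\log n$ and $\delta_n\ge n^{-C}$ such that, for large $n$,
\begin{equation}\label{eq:sep}
P(|D_j^2-D_i^2|<\delta_n)\le n^{-4}\quad\mbox{whenever }j-i\ge m_n.
\end{equation}
Then almost surely, for large $n$ and every $l$, the indices $i\le n$ with $D_i^2\in[l\delta_n,(l+1)\delta_n)$ lie in a window of $m_n$ consecutive times. Take $l=\lfloor H_{nk}(x)^2/\delta_n\rfloor\le n^C$. The set $I_{nk}(x)$ consists of $\{i\le n:D_i^2<l\delta_n\}$ and a subset of one window.

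The first part is covered by (\ref{eq:sets}). For a fixed window, $E\exp(\sum\|\epsilon_{i+1}\|/M)\le2^{m_n}$. By Markov's inequality and a union bound, almost surely for large $n$ every window has $\sum\|\epsilon_{i+1}\|\le M(m_n+3\log n)$. With (\ref{eq:bv}), this proves the theorem under (\ref{eq:sep}).

Under (b), let $i<j$, and condition on the innovations before time $j$ and on the part of $\epsilon_j$ orthogonal to $v$. Then $D_j^2-D_i^2$ is a monic quadratic in $\langle\epsilon_j,v\rangle$. Its modulus is below $\delta$ on a set of Lebesgue measure at most $2\sqrt{2\delta}$. So (\ref{eq:sep}) holds with $m_n=1$ and $\delta_n=n^{-9}$.

\textit{Step 3: Part (a).}
Let $r=A$. The finite-dimensional spaces $A^d\mathcal H$, $d\ge1$, decrease and hence stabilize. So for some $d\ge1$, $A$ maps $\mathcal V=A^d\mathcal H$ bijectively onto itself. Put $\xi_t=A^d\epsilon_t$.

Suppose first that $\xi_0=0$ almost surely. Then $X_i$ depends only on $\epsilon_{i-d+1},\ldots,\epsilon_i$. Within one residue class of indices modulo $d+1$, the variables $\epsilon_{i+1}$ are jointly independent of the predictors of that class. They remain i.i.d.\ when listed in order of distance. The set $I_{nk}(x)$ meets each class in an initial segment of this list, so (\ref{eq:bern}), a union bound over the segments and the Borel-Cantelli lemma give the result.

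Otherwise $\xi_0$ is not constant, since it has mean zero. Take $L$, $c$ and $\theta$ from Lemma \ref{lem:anti} below. Put $J=\lceil4c^{-1}\log n\rceil$, $m_n=d+JL$ and $\delta_n=c\theta^{JL}$. For $j-i\ge m_n$, condition on $\epsilon_t$ for $t\le j-m_n$ and for $j-d<t\le j$. This fixes $D_i$ and $z=\sum_{a<d}A^a\epsilon_{j-a}-x$. We have
\[
D_j^2-D_i^2=Q\Big(\sum_{a\ge0}A^a\xi_{j-d-a}\Big),\qquad Q(w)=\|z+w\|^2-D_i^2 .
\]
The first $JL$ variables in the sum are independent of the conditioning. Lemma \ref{lem:anti} therefore gives (\ref{eq:sep}). $\Box$

The compactness and iteration argument in the last lemma is of the kind used to bound the mass of a self-similar measure near a hyperplane, as in \cite{klw}.

\begin{lem}\label{lem:anti}
Let $A$ be an invertible operator on a finite-dimensional Hilbert space $\mathcal V$, with $\|A\|<1$. Let $\xi_0,\xi_1,\ldots$ be i.i.d., bounded and not constant, and let $\Lambda$ be the support of $W=\sum_{a\ge0}A^a\xi_a$. There are an integer $L\ge1$ and $c,\theta\in(0,1)$ such that, for every $J\ge1$ and every $Q(w)=\|w\|^2+\mbox{(an affine function)}$,
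\[
P\Big(\min_{w\in\Lambda}\Big|Q\Big(\sum_{a<JL}A^a\xi_a+A^{JL}w\Big)\Big|<c\theta^{JL}\Big)\le(1-c)^J .
\]
\end{lem}
\textit{Proof.} Let $\Xi$ be the support of $\xi_0$. Then $\Lambda=\{\sum_aA^ay_a:y_a\in\Xi\}$ is compact, and $y+A\Lambda\subset\Lambda$ for $y\in\Xi$. Put $Q_m(w)=Q(\sum_{a<m}A^a\xi_a+A^mw)$. Its quadratic part is $\|A^mw\|^2$, and $\min_\Lambda|Q_m|$ is nondecreasing in $m$.

We first bound $\max_\Lambda|Q_m|$ from below. Take $y\ne y'$ in $\Xi$, and put $v=y'-y$ and $p=\dim\mathcal V$. The nonzero vectors $A^{m+a}v$, $0\le a\le p$, are linearly dependent, so their normalized Gram matrix is not strictly diagonally dominant. Hence, for some $a\ne b$ in this range,
\[
|\langle A^{m+a}v,A^{m+b}v\rangle|\ge\|A^{m+a}v\|\,\|A^{m+b}v\|/p.
\]
The four points $\sum_{t\ge0}A^ty+\alpha A^av+\beta A^bv$, $\alpha,\beta\in\{0,1\}$, lie in $\Lambda$. The alternating sum of $Q_m$ over them is $2\langle A^{m+a}v,A^{m+b}v\rangle$. With $\theta=\|A^{-1}\|^{-2}$, it follows that $\max_\Lambda|Q_m|\ge2c_1\theta^m$, where $c_1>0$ does not depend on $Q$, $m$ or the $\xi_a$.

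The polynomials of degree at most two, restricted to $\Lambda$, form a finite-dimensional subspace of $C(\Lambda)$, so its unit ball is equicontinuous. Hence there is $h>0$ such that each such polynomial has at least half its maximal modulus on $\Lambda\cap B(w^*,2h)$, where $w^*$ is a point at which the maximum is attained. Choose $L$ with $\|A\|^L\,\mathrm{diam}\,\Lambda\le h$. By compactness, $c_2=\inf_{w\in\Lambda}P(\|W-w\|\le h)>0$.

Condition on $\xi_0,\ldots,\xi_{m-1}$, and let $w^*$ maximize $|Q_m|$ on $\Lambda$. The set $\sum_{a<L}A^a\xi_{m+a}+A^L\Lambda$ lies in $\Lambda$, has diameter at most $h$, and contains $\sum_{a\ge0}A^a\xi_{m+a}$, which is distributed as $W$. With conditional probability at least $c_2$ it therefore lies in $B(w^*,2h)$, and then $\min_\Lambda|Q_{m+L}|\ge c_1\theta^m$. This last event is determined by $\xi_0,\ldots,\xi_{m+L-1}$. Applying the bound successively for $m=0,L,\ldots,(J-1)L$, and using the monotonicity of $\min_\Lambda|Q_m|$, proves the lemma with $c=\min(c_1,c_2,1/2)$. $\Box$

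\begin{thebibliography}{99}
\bibitem{by} O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. \emph{Proceedings of PODS}, 2020. arXiv:1906.11327.
\bibitem{bl} Y. Benyamini and J. Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}, Vol.~1. American Mathematical Society, 2000.
\bibitem{cg} F. C\'erou and A. Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.}, 10:340--355, 2006.
\bibitem{dg} S. Delattre and S. Ga\"iffas. Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.}, 121:2899--2924, 2011.
\bibitem{ghl} Y. Gao, Y. Hou and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.
\bibitem{gmy} L. Gy\"orfi, G. Morvai and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. \emph{IEEE Trans. Inform. Theory}, 44:886--892, 1998.
\bibitem{gpww} L. Gy\"orfi, V. G. Pestov, H. Walk and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
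\bibitem{hk} S. H\"ormann and P. Kokoszka. Weakly dependent functional data. \emph{Ann. Statist.}, 38:1845--1884, 2010.
\bibitem{klw} D. Kleinbock, E. Lindenstrauss and B. Weiss. On fractal measures and Diophantine approximation. \emph{Selecta Math.}, 10:479--523, 2004.
\bibitem{lian} H. Lian. Convergence of nonparametric functional regression estimates with functional responses. \emph{Electron. J. Stat.}, 6:1373--1391, 2012. Our description follows the arXiv version of November 2011.
\bibitem{lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem{pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161:111--153, 2015.
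\bibitem{san} A. Sancetta. Nearest neighbor conditional estimation for Harris recurrent Markov chains. \emph{J. Multivariate Anal.}, 100:2224--2236, 2009.
\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620, 1977.
\bibitem{yak} S. Yakowitz. Nearest-neighbour methods for time series analysis. \emph{J. Time Ser. Anal.}, 8:235--247, 1987.
\end{thebibliography}

\end{document}
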